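# A Memory Staircase for Sequential Discrimination of Nearby Mixed Quantum States

Claude

*Autonomous unpublished manuscript*

## Abstract

A grid-based planner for sequential quantum state discrimination replaces the posterior by one of finitely many states. For $M$ hypotheses and horizon $H$, the error bound of Jeong, Ji, Jang and Jeong calls for on the order of $H^{M-1}$ grid points at fixed accuracy. We determine how far this number can be reduced by any controller that measures copies one at a time and carries one of $N$ classical states between them. We work in the limit $H\to\infty$ in which the candidates are perturbations of size $H^{-1/2}$ of a fixed full-rank state and each copy costs $c/H$. For every measurement family, the optimal reward is a step function of the memory exponent. If $H^{j/2}\ll N\ll H^{(j+1)/2}$, it converges to the value of a Gaussian control problem whose information matrices have rank at most $j$. Near-optimal control therefore takes $\Theta(H^{j^*/2})$ states for an integer $j^*$. When all POVMs are allowed, we find the largest possible $j^*$. It is $M-1$ for $M$ hypotheses, so the planner's exponent can be halved and no more. In Hilbert-space dimension $d$, it is $1$ for $d=2$ and $d^2-1$ for every $d\ge3$, compared with $d-1$ for commuting states. A noisy trine ensemble shows how the exponent depends on the measurement library.

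## 1 Introduction

In sequential quantum state discrimination (QSD), an agent receives copies of one of $M$ known states, measures them in turn, and at some point declares which state it holds. Jeong, Ji, Jang and Jeong [1] treat this task as a partially observable Markov decision process (POMDP) and approximate it by projecting every posterior onto a finite grid. Their error bound adds one projection error per stage. To certify a fixed accuracy over $H$ stages, it requires a grid of radius $O(1/H)$, and hence on the order of $H^{M-1}$ points.

We ask how much of this growth is necessary. A grid point summarizes all earlier outcomes, so we allow any summary with $N$ possible values and any rule for updating it. We study full-rank states at mutual distance of order $H^{-1/2}$. At this scale all $H$ copies matter, and the problem keeps a nontrivial limit as the horizon grows.

Our main result is that memory is useful only in whole units. One unit is a counter with about $\sqrt H$ positions, enough to accumulate one real statistic of the outcomes. There are numbers $v_0\le v_1\le\dots\le v_{M-1}$, given by an explicit Bellman recursion, such that the best reward with $N$ states tends to $v_j$ whenever
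$$
H^{j/2}\ll N\ll H^{(j+1)/2}.
$$
For example, $H^{0.99}$ states are asymptotically worth no more than $H^{0.51}$. This holds for arbitrary measurement families, with adaptive measurements and optional stopping.

Our second result counts the steps of this staircase when all POVMs are available. With $M$ hypotheses, all $M-1$ steps can be present. The worst-case memory for near-optimal control is thus $\Theta(H^{(M-1)/2})$. The dependence on the Hilbert-space dimension $d$ differs from the classical one. Commuting states can require $d-1$ counters. Qubits never require more than one, however many hypotheses there are. For every $d\ge3$, some ensemble requires $d^2-1$, one for each parameter of the density matrix.

Section 2 defines the model, and Section 3 relates it to the projected planner and to earlier work. Section 4 introduces the rank-constrained recursion and the controllers that attain its value. Section 5 proves the converse and the staircase theorem. Section 6 determines the worst-case number of counters. Section 7 treats trine states, and Section 8 concludes.

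## 2 Model Formulation for Sequential QSD with Finite Memory

### 2.1 Controllers and reward vectors

A hidden index $i\in\{1,\dots,M\}$, with $M\ge2$, is drawn from a prior $b$ in the simplex $\Delta_M$. The agent may measure up to $H$ copies of a state $\rho_i$ on $\mathbb C^d$, paying $c_{\rm meas}$ for each. A correct declaration earns $1$. Measurements come from a nonempty set $A_{\rm meas}$ of POVMs. This set may be infinite, and each POVM has finitely many outcomes. Immediate stopping is worth $S(b)=\max_i b_i$.

**Definition 2.1 (Controller).** A controller of *width* $N$ has a nonempty layer of at most $N$ nodes for each number $s\in\{0,\dots,H\}$ of remaining stages. At a node it either declares a hypothesis or, if $s\ge1$, measures a fresh copy and moves to a node of layer $s-1$ determined by the outcome. The action and the successor map may be chosen with fresh randomness.

Only the current node is remembered. The rules may depend arbitrarily on the stage, the ensemble and the prior. Let $V^{H,N}(b)$ be the supremum of the expected reward at width $N$. Every deterministic policy tree is a controller, so $V^{H,\infty}:=\sup_N V^{H,N}$ is the exact Bellman value of [1].

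As in [2], each node has a *reward vector* $\alpha\in\mathbb R^M$, where $\alpha(i)$ is the expected future reward under hypothesis $i$. A declaration gives a unit vector. A measurement $E$ with successor vectors $\alpha_o$ gives
$$
\alpha(i)=-c_{\rm meas}+\sum_o \operatorname{Tr}(E_o\rho_i)\,\alpha_o(i). \tag{1}
$$
A randomized node gives an average of such vectors.

### 2.2 Local families and scores

The following assumption is in force throughout.

**Assumption 2.2 (Local family).** Fix a state $\rho\succ0$, traceless Hermitian matrices $\Theta_1,\dots,\Theta_M$, a constant $c\ge0$, and the set $A_{\rm meas}$. For large $H$, put
$$
h=H^{-1/2},\qquad \rho_i=\rho+h\Theta_i,\qquad c_{\rm meas}=c/H .
$$

All reward vectors then lie in $[-c,1]^M$. For a POVM $E$, discard the zero effects and define
$$
q_o=\operatorname{Tr}(E_o\rho),\qquad \sigma_i(o)=\frac{\operatorname{Tr}(E_o\Theta_i)}{q_o},\qquad J_E=\mathbb E_q[\sigma\sigma^{\mathsf T}].
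$$
The Born rule becomes $\operatorname{Tr}(E_o\rho_i)=q_o(1+h\sigma_i(o))$. The *scores* $\sigma_i$ have mean zero under $q$. They are bounded uniformly in $E$, since $|\sigma_i(o)|\le\|\rho^{-1/2}\Theta_i\rho^{-1/2}\|$. The matrix $J_E$ is the Fisher information of $E$ in the directions $\Theta_i$.

We write $\mathbb T=\{y\in\mathbb R^M:\sum_i y_i=0\}$, $\Delta_M^\circ$ for the relative interior of the simplex, $\odot$ for the coordinatewise product, and $|\cdot|$ for the Euclidean norm. Constants may depend on the data of Assumption 2.2, but never on $H$ or on the controller.

## 3 Positioning and Consistency with Projected Dynamic Programming

The planner of [1] uses a finite measurement library and a grid $B$ with projection radius $\delta_B$ in the maximum norm. It defines a controller whose nodes are the grid points: take the tabulated action, apply Bayes' rule, and project.

**Proposition 3.1 (The projected planner as a controller).** This controller has width $|B|$. From a prior in $B$, its reward is within $2(1+c)MH\delta_B$ of the optimum for the same library.

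*Proof.* For every reward vector, $b\mapsto\langle\alpha,b\rangle$ is $(1+c)M$-Lipschitz in the maximum norm. The exact value functions are suprema of such maps. By [1, Corollary 5.2], if they are $L$-Lipschitz then the table is within $HL\delta_B$ of the optimum. By (1), the controller's actual rewards at grid points satisfy the table's recursion, with the tabulated actions, up to an error $(1+c)M\delta_B$ per stage. Adding the two errors proves the claim. ∎

A regular grid therefore gives an $\varepsilon$-optimal controller of width $O((H/\varepsilon)^{M-1})$. This is our benchmark.

**Remark 3.2 (Scope of the lower bounds).** The online phase of [1] retains the exact posterior and uses the grid only for look-up. In that implementation, our bounds concern the number of values the posterior register can take. They also limit the value certified by a point-based planner [3] that keeps $N$ backed-up vectors per stage, however it is executed, because these are the reward vectors of a controller.

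Dynamic programming for adaptive single-copy discrimination appears earlier in [4, 5]. Testing with finite classical memory goes back to Cover [6]; see the survey [7]. The closest lower bounds concern the coin problem, which has two classical hypotheses. Braverman, Garg and Woodruff [8] proved that bias of order $H^{-1/2}$ requires width $H^{\Omega(1)}$. Braverman, Garg and Zamir [9] located the onset of polynomial width at bias $H^{-1/3}$, by following the success probabilities of nodes from layer to layer. These results determine the number of memory bits up to constant factors. We determine the leading constant, and the limiting reward between consecutive thresholds, for any number of hypotheses.

Two other converses address different models. Wang [10] proves tight bounds for deterministic counting on worst-case streams. Kutay, Eryilmaz and Shroff [11] use Fano's inequality to bound finite-memory control of discounted POMDPs.

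Several of our tools are classical. The Gaussian limit is an instance of local asymptotic normality [12]. Comparison of a monotone scheme with a smooth supersolution follows Barles and Souganidis [13], and obtaining that function by mollification follows Krylov [14]. Averaging over translates of a test function is in the spirit of the Alexandrov–Bakelman–Pucci method and Jensen's lemma [15]. The new step is to show that a controller with few nodes obeys a rank constraint at most of the resulting contact points.

## 4 Rank-Constrained Dynamic Programming

### 4.1 Information retained by $j$ statistics

Let $E\in A_{\rm meas}$, and let $\mathcal F\subset L^2(q)$ be a space of mean-zero functions with $\dim\mathcal F\le j$. Project each score orthogonally onto $\mathcal F$ and form
$$
J=\mathbb E_q\big[(P_{\mathcal F}\sigma)(P_{\mathcal F}\sigma)^{\mathsf T}\big].
$$
Then $0\preceq J\preceq J_E$ and $\operatorname{rank}J\le j$. Let $\mathcal J_j$ be the bounded set of all such matrices. On $\mathcal W=\{W\succeq0:W\mathbf 1=0\}$, define
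$$
F_j(W)=\tfrac12\sup_{J\in\mathcal J_j}\operatorname{tr}(JW),\qquad 
F_\infty(W)=\tfrac12\sup_{E\in A_{\rm meas}}\operatorname{tr}(J_EW).
$$
Finally, put $k_\Theta=\dim\operatorname{span}\{\Theta_i-\Theta_1\}\le\min\{M-1,d^2-1\}$.

**Lemma 4.1 (Low-rank statistics).** Let $W\in\mathcal W$, and let $Q$ be a matrix with $Q^{\mathsf T}Q\preceq W$. If the components of $Q\sigma$ span a space of dimension at most $j$, then
$$
\tfrac12\mathbb E_q|Q\sigma|^2\le F_j(W).
$$
In particular, $F_j=F_\infty$ for $j\ge k_\Theta$.

*Proof.* Take $\mathcal F$ to be that span. Then $QP_{\mathcal F}\sigma=Q\sigma$, so $\mathbb E_q|Q\sigma|^2=\operatorname{tr}(JQ^{\mathsf T}Q)\le\operatorname{tr}(JW)$. For the last claim take $Q=W^{1/2}$. Since $Q\mathbf1=0$, the components of $Q\sigma$ are combinations of the differences $\sigma_i-\sigma_1$. ∎

### 4.2 The Gaussian recursion

For $J\succeq0$ and $X\sim\mathcal N(0,J)$, let $Y_J$ have coordinates $\exp(X_i-J_{ii}/2)$. Thus $\mathbb EY_J=\mathbf1$. Fix $j$ and a number $n$ of blocks. For unnormalized beliefs $\ell\in\mathbb R^M_{\ge0}$, put $G^n_0(\ell)=S(\ell)=\max_i\ell_i$ and, for all $m\ge0$,
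$$
G^n_{m+1}(\ell)=\max\Big\{S(\ell),\ -\frac cn\|\ell\|_1+\sup_{J\in\mathcal J_j}\mathbb E\,G^n_m(\ell\odot Y_{J/n})\Big\}. \tag{2}
$$
This is the Bellman recursion for controlling and stopping the martingale
$$
\ell^{(m+1)}=\ell^{(m)}\odot Y_{J_m/n},\qquad J_m\in\mathcal J_j . \tag{3}
$$
The expectation in (2) is continuous in $J$. We may therefore restrict the controls to a countable dense set, which avoids questions of measurable selection.

**Lemma 4.2 (Regularity).** Each $G^n_m$ is convex, positively homogeneous, and $(1+cm/n)$-Lipschitz for $\|\cdot\|_1$. Moreover, $S(\ell)\le G^n_m(\ell)\le\|\ell\|_1$, and
$$
G^n_{m+p}(\ell)\le G^n_m(\ell)+C\sqrt{p/n}\,\|\ell\|_1\qquad(0\le p\le n).
$$

*Proof.* All claims but the last follow by induction from $\mathbb EY_J=\mathbf1$. For a stopping time $\tau\le p$, the martingale (3) started at $\ell$ satisfies $\mathbb E|\ell^{(\tau)}-\ell|^2\le(e^{Cp/n}-1)|\ell|^2$. This gives the last claim for $m=0$. The recursion preserves any inequality $G\le G'+a\|\cdot\|_1$ with $a\ge0$, which gives it for all $m$. ∎

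**Remark 4.3.** For a single available POVM, $2F_j(W)$ is the sum of the $j$ largest eigenvalues of $J_E^{1/2}WJ_E^{1/2}$. Recursion (2) then discretizes an obstacle problem for a truncated Laplacian [16]. We will not need the theory of that equation.

### 4.3 Controllers built from counters

**Proposition 4.4 (Attainability).** For every $j$, $n$, $b$ and $\varepsilon>0$ there is a constant $C$ such that, for all large $H$ and all $N\ge CH^{j/2}$,
$$
V^{H,N}(b)\ge G^n_n(b)-\varepsilon .
$$

*Proof.* Put $L=\lfloor H/n\rfloor$. For $m\le n$, let $\mathcal A_m$ consist of the vectors $\alpha$ with the following property. For every $\varepsilon>0$ there is $C$ such that, for all large $H$, some controller with $mL$ stages and width at most $CH^{j/2}$ has an initial reward vector within $\varepsilon$ of $\alpha$. These sets are bounded and contain the unit vectors. It suffices to prove
$$
\sup_{\alpha\in\mathcal A_m}\langle\alpha,\ell\rangle\ge G^n_m(\ell)\qquad\text{for all }\ell\in\mathbb R^M_{\ge0}.
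$$
This holds for $m=0$. Assume it for $m$, and fix $\ell$, $\gamma>0$ and $J\in\mathcal J_j$. Choose a finite $\gamma$-net $\alpha^1,\dots,\alpha^p$ of $\mathcal A_m$ in the maximum norm.

Let $J$ arise from $(E,\mathcal F)$, and let $f$ be the vector of an orthonormal basis of $\mathcal F$. Put $\mu_i=\mathbb E_q[\sigma_if]$, so that $J_{il}=\langle\mu_i,\mu_l\rangle$. Measure $L$ copies with $E$ and set $Z_H=h\sum_{t\le L}f(o_t)$. Under hypothesis $i$, the bounded variables $f(o_t)$ have mean $h\mu_i$ and covariance $I+O(h)$. Hence $Z_H$ converges in law to $\mathcal N(\mu_i/n,I/n)$. The density of this law relative to that of $Z\sim\mathcal N(0,I/n)$ is
$$
Y_i(z)=\exp\big(\langle\mu_i,z\rangle-|\mu_i|^2/(2n)\big),
$$
and $Y(Z)$ has the law of $Y_{J/n}$.

Let $a(z)$ be the least index maximizing $\langle\alpha^a,\ell\odot Y(z)\rangle$. These functions of $z$ are real analytic, so $a$ is locally constant outside a closed null set. Define
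$$
\alpha(i)=-\frac cn+\mathbb E\big[Y_i(Z)\,\alpha^{a(Z)}(i)\big].
$$
The induction hypothesis gives
$$
\langle\alpha,\ell\rangle\ge-\frac cn\|\ell\|_1+\mathbb E\,G^n_m(\ell\odot Y_{J/n})-\gamma\|\ell\|_1 .
$$
Since $J$ and $\gamma$ are arbitrary, it remains to show that $\alpha\in\mathcal A_{m+1}$.

Fix a large $D$. Round each coordinate of $Df(o_t)$ at random to an adjacent integer, without bias. Store each running sum modulo $2\lceil D^2/h\rceil$. This takes $O(H^{j/2})$ nodes. Let $\widetilde Z_H$ be $h/D$ times the unreduced final sum. Then $\mathbb E|\widetilde Z_H-Z_H|^2\le j/(4D^2)$, and the residues determine $\widetilde Z_H$ whenever $\|\widetilde Z_H\|_\infty<D$.

The controller thus recovers $a(Z_H)$, with an error probability that vanishes as $H\to\infty$ and then $D\to\infty$. It continues with a controller approximating the selected $\alpha^a$. The later layers are unions of $p$ layers of width $O(H^{j/2})$, and the resulting reward vector is arbitrarily close to $\alpha$. ∎

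Within a block this controller runs $j$ counters. Between blocks it retains only a label whose range does not grow with $H$. We next show that no design does asymptotically better until there is room for another counter.

## 5 Converse Bound and the Staircase Theorem

### 5.1 A Counting Lemma for Piecewise Affine Functions

Let $\psi=\max_{a\le N}\psi_a$, where $\psi_a$ is an affine function on $\mathbb R^k$ with slope $g_a$. Fix $0\le j<k$ and $K,\eta,h>0$. Call a point $y$ *thick* if some set $I$ of indices has these three properties:

1. $\psi_a(y)\ge\psi(y)-Kh^2$ for all $a\in I$.
2. The slopes $\{g_a:a\in I\}$ have diameter at most $Kh$.
3. These slopes do not all lie within distance $\eta h$ of any one $j$-dimensional affine subspace.

**Lemma 5.1 (Thick points are rare).** The thick points in $[-1,1]^k$ have volume at most $C(k,K,\eta)\,Nh^{j+1}$.

*Proof.* Let $I$ satisfy properties 2 and 3. Choose $j+2$ of its slopes successively, each farther than $\eta h$ from the affine hull of its predecessors. Their simplex has $(j+1)$-volume at least $(\eta h)^{j+1}/(j+1)!$. By the Cauchy–Binet formula, some projection $\pi$ onto $j+1$ coordinates retains at least a fraction $\binom{k}{j+1}^{-1/2}$ of this volume. The projected simplex has diameter at most $Kh$, so it contains a ball of radius $2rh$ for some $r=r(k,K,\eta)>0$.

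It therefore contains a ball of radius $rh$ whose center $w$ lies in the lattice $(rh/\sqrt k)\mathbb Z^{j+1}$. Give $I$ the label $(\pi,w)$. The point $w$ is within $Kh$ of one of the $N$ projected slopes, so there are at most $CN$ labels.

Suppose that $y$ and $y'$ are thick through sets with the same label, and that they agree in the coordinates omitted by $\pi$. Property 1 at $y$ gives
$$
\begin{aligned}
\psi(y')&\ge\psi(y)-Kh^2+\max_{a\in I}\langle g_a,y'-y\rangle\\
&\ge\psi(y)-Kh^2+\langle w,\pi(y'-y)\rangle+rh\,|y'-y| .
\end{aligned}
$$
Adding the same inequality with $y$ and $y'$ exchanged yields $|y-y'|\le Kh/r$.

The points with a given label form a finite union of polyhedra. By Fubini's theorem, their volume in the cube is at most $2^{k-j-1}(2Kh/r)^{j+1}$. Summing over labels finishes the proof. ∎

### 5.2 A Smooth Supersolution

For $b\in\Delta_M^\circ$, put
$$
R_b=\operatorname{diag}(b)-bb^{\mathsf T},\qquad \beta(b)=-\sum_i\log b_i .
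$$
Gradients and Hessians on the simplex are taken along $\mathbb T$. The matrix $R_b$ maps into $\mathbb T$ and annihilates $\mathbf1$.

**Lemma 5.2 (Supersolution).** Fix $j$, $b_0\in\Delta_M^\circ$ and $\varepsilon>0$. There are $\lambda>0$ and a smooth function $\Phi$ on $[0,1]\times\Delta_M^\circ$ such that
$$
\Phi\ge S+\lambda\beta,\qquad D^2\Phi\succeq\lambda I,\qquad \Phi(1,b_0)\le\liminf_nG^n_n(b_0)+\varepsilon,
$$
and
$$
\partial_t\Phi+c\ \ge\ F_j(R_b\,D^2\Phi\,R_b)+\lambda . \tag{4}
$$

*Proof.* Take $0<\delta<1/2$. Let $\theta$ have a smooth density with compact support in $(0,\delta)$. Independently, let $\Xi$ have mean $\mathbf1$ and a smooth density supported in $[1-\delta,1+\delta]^M$. Set
$$
g(t,\ell)=\mathbb E\,G^n_{\lfloor n(t+\theta)\rfloor}(\ell\odot\Xi).
$$
This function is convex and homogeneous in $\ell$. Jensen's inequality gives $g\ge S$, and Lemma 4.2 gives $g(1,b_0)\le G^n_n(b_0)+C\sqrt\delta$.

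In the variables $(t,\log\ell)$, the function $g$ is a convolution with a smooth compactly supported kernel. Its derivatives up to order three in these variables are thus bounded by $C_\delta\|\ell\|_1$, uniformly in $n$. By (2), for every $J\in\mathcal J_j$,
$$
g(t+1/n,\ell)\ge-\frac cn\|\ell\|_1+\mathbb E\,g(t,\ell\odot Y_{J/n}).
$$
Taylor expansion at $\ell=b\in\Delta_M^\circ$ gives
$$
\partial_tg+c\ge\tfrac12\sum_{i,l}J_{il}\,b_ib_l\,\partial_i\partial_lg-C_\delta n^{-1/2}.
$$
By homogeneity, the full Hessian of $g$ in $\ell$ annihilates $b$. Hence the matrix $(b_ib_l\partial_i\partial_lg)$ equals $R_bD^2g\,R_b$, and
$$
\partial_tg+c\ge F_j(R_bD^2g\,R_b)-C_\delta n^{-1/2}.
$$

The barrier satisfies $D^2\beta\succeq I$ and $u^{\mathsf T}R_bD^2\beta\,R_bu=\sum_i(u_i-\langle b,u\rangle)^2$. Therefore $F_j(R_bD^2\beta\,R_b)$ is bounded by a constant $C'$ independent of $b$. Since $F_j$ is sublinear,
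$$
\Phi=g+\lambda\beta+\big(C_\delta n^{-1/2}+(C'+1)\lambda\big)t
$$
satisfies (4). To obtain the bound at $(1,b_0)$, choose $\delta$ small, then $n$ large along a subsequence realizing the lower limit, and then $\lambda$ small. ∎

### 5.3 The One-Step Estimate

Fix $\Phi$ from Lemma 5.2 and write $\Phi_s=\Phi(s/H,\cdot)$. For $\alpha\in[-c,1]^M$, define
$$
\Phi_s^*(\alpha)=\max_{z\in\Delta_M^\circ}\big[\langle\alpha,z\rangle-\Phi_s(z)\big].
$$
The maximizer $z_s(\alpha)$ exists and is unique. Comparison with $z=b_0$ shows that $\lambda\beta(z_s(\alpha))\le1+c+\max_t\Phi(t,b_0)$. All maximizers therefore lie in one compact convex set $\mathcal K\subset\Delta_M^\circ$.

Given a controller of width $N$, let $\Gamma_s$ be the set of reward vectors in layer $s$. Our potential is
$$
\Psi_s(y)=\max_{\alpha\in\Gamma_s}\big[\langle\alpha,y\rangle+\Phi_s^*(\alpha)\big],\qquad y\in\mathbb T .
$$
It is the largest amount by which the controller's value, translated by $y$, exceeds $\Phi_s$. It is a maximum of at most $N$ affine functions on $\mathbb T\cong\mathbb R^{M-1}$. The slope belonging to $\alpha$ is its projection onto $\mathbb T$, which equals $\nabla\Phi_s(z_s(\alpha))$.

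**Lemma 5.3 (Growth occurs only at thick points).** There are constants $K$ and $C_0$, depending on $\Phi$, with the following property. Let $\eta>0$ be sufficiently small, $h\le\eta$, $|y|\le\eta$ and $s<H$. If $j\le M-2$, then
$$
\Psi_{s+1}(y)\le\max\big\{\eta,\ \Psi_s(y)+C_0h^2\,\mathbf 1[y\text{ is thick for }\Psi_s]\big\}.
$$
For any $j$ with $F_j=F_\infty$, the inequality holds without the indicator term.

*Proof.* Constants in this proof may depend on $\Phi$, but not on $\eta$. All Taylor expansions take place in a fixed compact neighborhood of $\mathcal K$ inside $\Delta_M^\circ$.

*Step 1: one Bellman update.* Let $\alpha$ attain $\Psi_{s+1}(y)$, and put $b=z_{s+1}(\alpha)$ and $x=b+y$. For small $\eta$ the point $x$ is a belief, and
$$
\Psi_{s+1}(y)=\langle\alpha,x\rangle-\Phi_{s+1}(b).
$$
If the node randomizes, pass to a deterministic choice that does at least as well at $x$. If that choice is a declaration, then $\Psi_{s+1}(y)\le S(x)-S(b)\le\eta$.

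Otherwise it is a measurement $E$ with successors $\alpha_o\in\Gamma_s$. By (1),
$$
\langle\alpha,x\rangle\le-ch^2+\sum_op_o\langle\alpha_o,x_o\rangle,
$$
where the outcome probabilities and posteriors are
$$
p_o=q_o\big(1+h\langle x,\sigma(o)\rangle\big),\qquad x_o=x+\frac{hR_x\sigma(o)}{1+h\langle x,\sigma(o)\rangle}.
$$
Put $b_o=x_o-y$ and $\xi_o=R_b\sigma(o)$. Then
$$
\sum_op_ob_o=b,\qquad \sum_oq_o\xi_o=0,\qquad b_o=b+h\xi_o+O(\eta h).
$$

Define the deficit of outcome $o$ by $D_o=\Psi_s(y)-\langle\alpha_o,x_o\rangle+\Phi_s(b_o)$. With $z_o=z_s(\alpha_o)$, it splits as
$$
D_o=\big[\Psi_s(y)-\langle\alpha_o,y\rangle-\Phi_s^*(\alpha_o)\big]
+\big[\Phi_s(b_o)-\Phi_s(z_o)-\langle\nabla\Phi_s(z_o),b_o-z_o\rangle\big]. \tag{5}
$$
The first bracket is nonnegative. The second is at least $\frac\lambda2|b_o-z_o|^2$.

Let $A=D^2\Phi_s(b)$ and $|\xi|_A^2=\xi^{\mathsf T}A\xi$. Taylor expansion at $(s/H,b)$ gives
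$$
\Psi_{s+1}(y)-\Psi_s(y)\le h^2\Big[-c-\partial_t\Phi+\tfrac12\sum_oq_o|\xi_o|_A^2+O(\eta)\Big]-\sum_op_oD_o . \tag{6}
$$
The bracket is at most a constant $C_0>0$, which settles the case of thick $y$. Also, $\sum_oq_o|\xi_o|_A^2=\operatorname{tr}(J_ER_bAR_b)$. If $F_j=F_\infty$, then (4) bounds the bracket by $-\lambda+O(\eta)\le0$. This proves the last assertion.

*Step 2: the successors lie near a $j$-plane.* Suppose that $y$ is not thick. If every $D_o$ exceeds $C_0h^2$, the right side of (6) is negative. Otherwise fix $o_*$ with $D_{o_*}\le C_0h^2$.

Put $\zeta_o=(z_o-b)/h$. By (5), $|\zeta_{o_*}|=O(1)$. There is consequently a constant $C_1\ge C_0$ such that
$$
\tfrac12|\xi_o-\zeta_{o_*}|_A^2\le C_1\qquad\text{for all }o. \tag{7}
$$
Let $O'=\{o:D_o\le C_1h^2\}$. For $o\in O'$, equation (5) shows that the affine piece of $\alpha_o$ is within $C_1h^2$ of $\Psi_s$ at $y$, and that $|\zeta_o|=O(1)$. The slope of this piece is
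$$
\nabla\Phi_s(z_o)=\nabla\Phi_s(b)+hA\zeta_o+O(h^2).
$$
These pieces satisfy properties 1 and 2 of a thick point, for a suitable constant $K$. Property 3 must therefore fail. Since $A\succeq\lambda I$, all $\zeta_o$ with $o\in O'$ lie within $O(\eta)$ of a $j$-dimensional affine subspace $\mathcal L\subset\mathbb T$. After a translation by $O(\eta)$, we may assume that $\zeta_{o_*}\in\mathcal L$.

*Step 3: information transverse to the plane is lost.* Every outcome satisfies
$$
D_o\ge\tfrac12h^2\operatorname{dist}_A(\xi_o,\mathcal L)^2-O(\eta h^2). \tag{8}
$$
For $o\in O'$, this holds because the second bracket of (5) equals $\frac12h^2|\xi_o-\zeta_o|_A^2+O(\eta h^2)$. For $o\notin O'$, it follows from (7).

Let $\mathcal L_0$ be the linear space parallel to $\mathcal L$, and let $\Pi$ be the orthogonal projection onto $A^{1/2}\mathcal L_0$. The $\xi_o$ have mean zero under $q$, so
$$
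\sum_oq_o\operatorname{dist}_A(\xi_o,\mathcal L)^2\ge\sum_oq_o\operatorname{dist}_A(\xi_o,\mathcal L_0)^2=\sum_oq_o|\xi_o|_A^2-\mathbb E_q|\Pi A^{1/2}R_b\sigma|^2 .
$$
Insert (8) into (6), use $p_o=q_o(1+O(h))$, and apply Lemma 4.1 with $Q=\Pi A^{1/2}R_b$. This gives
$$
\Psi_{s+1}(y)-\Psi_s(y)\le h^2\big[-c-\partial_t\Phi+F_j(R_bAR_b)+O(\eta)\big].
$$
By (4), the right side is negative for small $\eta$. ∎

In words, a movement of the posterior has value only if the successor node follows it. Away from thick points, the successors can follow at most $j$ directions.

### 5.4 The Limiting Reward

**Theorem 5.4 (Memory staircase).** Under Assumption 2.2, for every $j\ge0$ and $b\in\Delta_M$, the limit
$$
v_j(b)=\lim_{n\to\infty}G^n_n(b)
$$
exists. These functions are Lipschitz, and $S=v_0\le v_1\le\cdots$. For every $\varepsilon>0$ there are $C$ and $H_0$ such that, for all $H\ge H_0$,
$$
V^{H,N}(b)\ge v_j(b)-\varepsilon\qquad\text{if }N\ge CH^{j/2}, \tag{9}
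$$
$$
V^{H,N}(b)\le v_j(b)+\varepsilon+C\,\frac{N}{H^{(j+1)/2}}\qquad\text{for all }N. \tag{10}
$$
In particular, $V^{H,N_H}(b)\to v_j(b)$ whenever $N_H/H^{j/2}\to\infty$ and $N_H/H^{(j+1)/2}\to0$.

The unrestricted values $V^{H,\infty}$ also have a limit $v_\infty$. It equals $v_j$ whenever $F_j=F_\infty$, and hence for all $j\ge k_\Theta$.

*Proof.* Write $\underline v=\liminf_nG^n_n$. Take an interior prior $b_0$, and first let $j\le M-2$. The nodes of layer $0$ declare, so $\Psi_0(y)\le\eta$ for $|y|\le\eta$. Iterating Lemma 5.3 gives
$$
\Psi_H(y)\le\eta+C_0h^2\,\#\{s<H:\ y\text{ is thick for }\Psi_s\}.
$$
For the initial reward vector $\alpha$, the definition of $\Psi_H$ gives
$$
\langle\alpha,b_0\rangle+\langle\alpha,y\rangle\le\Phi(1,b_0)+\Psi_H(y).
$$
Average over the ball $|y|\le\eta$ in $\mathbb T$. The term $\langle\alpha,y\rangle$ averages to zero. Lemma 5.1 and $Hh^2=1$ yield
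$$
V^{H,N}(b_0)\le\underline v(b_0)+\varepsilon+\eta+C_{\Phi,\eta}\,Nh^{j+1}.
$$
This proves (10) with $\underline v$ in place of $v_j$.

If $F_j=F_\infty$, the same argument gives the bound without the term involving $N$. By Lemma 4.1, this covers all $j\ge M-1$. Both bounds extend to boundary priors, because $V^{H,N}$ and $G^n_n$ are uniformly Lipschitz.

Now take $N=\lceil CH^{j/2}\rceil$ as in Proposition 4.4 and let $H\to\infty$. The two bounds imply $G^n_n(b)\le\underline v(b)$ for every $n$. Hence the limit defining $v_j$ exists, and (9) follows from Proposition 4.4. Monotonicity in $j$ follows from $\{0\}=\mathcal J_0\subset\mathcal J_1\subset\cdots$. The last assertion follows from (9) and the bound without $N$. ∎

## 6 Memory Complexity and the Curse of Dimensionality

Define the *counter number* of a local family and a prior by
$$
j^*(b)=\min\{j:v_j(b)=v_\infty(b)\}\le k_\Theta .
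$$

**Corollary 6.1 (Reward–memory law).** If $v_{j-1}(b)<v<v_j(b)$, the least width that achieves reward $v$ is $\Theta(H^{j/2})$. For every sufficiently small fixed $\varepsilon>0$, the least width of an $\varepsilon$-optimal controller is $\Theta(H^{j^*(b)/2})$.

*Proof.* Apply (9) with $j$ and (10) with $j-1$. If $j^*\ge1$, the second claim follows for $\varepsilon<v_{j^*}(b)-v_{j^*-1}(b)$. If $j^*=0$, immediate stopping suffices for large $H$. ∎

It remains to find how large $j^*$ can be. In our examples $c=0$. Since $S$ is convex and (3) is a martingale, early stopping then never helps.

### 6.1 Dependence on the Number of Hypotheses

**Proposition 6.2 (All steps can occur).** Let $c=0$. Suppose that some available POVM has a matrix $J^*$ that is positive definite on $\mathbb T$ and satisfies $J^*\succeq J_E$ for all $E\in A_{\rm meas}$. Then $j^*(b)=M-1$ for every interior prior. On a nonempty open set of priors,
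$$
v_0(b)<v_1(b)<\dots<v_{M-1}(b).
$$

*Proof.* Let $u(t,\ell)=\mathbb E\,S(\ell\odot Y_{tJ^*})$. Since $J^*\in\mathcal J_M$, we have $v_{M-1}=v_M\ge u(1,\cdot)$. For $0\preceq J\preceq J^*$, the vector $Y_{J^*/n}$ has the law of a product of independent vectors $Y_{J/n}$ and $Y_{(J^*-J)/n}$. Convexity gives
$$
\gamma(t,\ell,J):=u(t+1/n,\ell)-\mathbb E\,u(t,\ell\odot Y_{J/n})\ge0 .
$$

For $t>0$ and $\ell\in(0,\infty)^M$, writing $Y=Y_{tJ^*}$,
$$
\partial_iu=\mathbb E\big[Y_i\,\mathbf1\{\ell_iY_i>\ell_lY_l\text{ for all }l\ne i\}\big].
$$
After tilting by $Y_i$, this is the distribution function of a nondegenerate Gaussian vector, evaluated at $(\log(\ell_i/\ell_l))_{l\ne i}$. Thus $u=\sum_i\ell_i\partial_iu$ is smooth, and $\partial_l\partial_iu<0$ for $l\ne i$. The matrix $W=(\ell_i\ell_l\partial_i\partial_lu)$ has zero row sums, so
$$
w^{\mathsf T}Ww=\sum_{i<l}|W_{il}|(w_i-w_l)^2 .
$$
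In particular, $W$ is positive definite on $\mathbb T$.

Every $J\in\mathcal J_{M-2}$ annihilates some unit vector $w\in\mathbb T$. On any compact set of such pairs $(t,\ell)$, we have $W\succeq a\,ww^{\mathsf T}$ for a uniform $a>0$. Hence $\operatorname{tr}((J^*-J)W)\ge a\,w^{\mathsf T}J^*w$. On that set, for large $n$ and some $a'>0$,
$$
\gamma(t,\ell,J)=\frac{\operatorname{tr}((J^*-J)W)}{2n}+O(n^{-3/2})\ge\frac{a'}n .
$$

Start (3) at an interior prior $b$, with any controls in $\mathcal J_{M-2}$. The second moments of $\log\ell^{(m)}$ are bounded uniformly in $m\le n$ and in the controls. So each $\ell^{(m)}$ lies in a fixed compact subset of $(0,\infty)^M$ with probability at least $1/2$. Telescoping, and keeping only the terms with $t\ge1/2$, we obtain
$$
u(1,b)-\mathbb E\,S(\ell^{(n)})=\sum_{m<n}\mathbb E\,\gamma\Big(1-\frac{m+1}n,\ell^{(m)},J_m\Big)\ge\Big\lfloor\frac n2\Big\rfloor\frac{a'}{2n}.
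$$
Therefore $v_{M-2}(b)<v_{M-1}(b)$.

The last claim follows by induction on $M$, the case $M=2$ being proved. The assumptions pass to the first $M-1$ hypotheses. Hence some prior on that face has $v_0<\dots<v_{M-2}$. By continuity, these inequalities persist at nearby interior priors, where the last inequality also holds. ∎

For a concrete example, take $d=M$, all POVMs, and
$$
\rho=I/M,\qquad\Theta_i=|i\rangle\langle i|-I/M . \tag{11}
$$
The basis measurement has $J^*=MI-\mathbf1\mathbf1^{\mathsf T}$. On diagonal states, every POVM is a post-processing of this measurement. Its scores are conditional expectations of the basis scores, so $J_E\preceq J^*$ and the proposition applies.

### 6.2 Qubits

The estimate in the next proof is the Gill–Massar inequality [17].

**Proposition 6.3 (One counter suffices).** If $d=2$ and $A_{\rm meas}$ contains all projective measurements, then $v_1=v_\infty$ for every $M$ and $c$.

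*Proof.* Fix $W\in\mathcal W$. For Hermitian $X$, put $Q(X)=\sum_{i,l}W_{il}\operatorname{Tr}(\Theta_iX)\operatorname{Tr}(\Theta_lX)$. Let $\Lambda$ be the maximum of $Q$ subject to $\operatorname{Tr}\rho X=0$ and $\operatorname{Tr}\rho X^2=1$. Measuring a maximizer and retaining its eigenvalue shows that $2F_1(W)\ge\Lambda$.

For any POVM, $E_o^2\preceq(\operatorname{Tr}E_o)E_o$. Hence
$$
\operatorname{tr}(J_EW)=\sum_o\frac{Q(E_o-q_oI)}{q_o}\le\Lambda\sum_o\frac{\operatorname{Tr}(\rho E_o^2)-q_o^2}{q_o}\le\Lambda(d-1)=\Lambda .
$$
Thus $F_1=F_\infty$, and Theorem 5.4 applies. ∎

### 6.3 Dimension Three and Higher

To force $d^2-1$ counters, we need an objective whose optimal measurements are all informationally complete. We obtain one from a nonnegative polynomial with many isolated zeros. Such polynomials are a classical subject [18], and the following explicit ones suffice.

**Lemma 6.4 (A finite determining zero set).** For every $n\ge2$ there is a real polynomial $p$ of degree at most $2n$ with the following properties. It is nonnegative on the unit sphere in $\mathbb R^3$ and has finitely many zeros there. Every polynomial of degree at most $n$ that vanishes at these zeros vanishes on the sphere.

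*Proof.* For $n=2$, take
$$
p=x^2y^2+y^2z^2+z^2x^2-\sqrt3\,xyz .
$$
On the sphere, $(x^2y^2+y^2z^2+z^2x^2)^2\ge3x^2y^2z^2$, with equality exactly when the three summands are equal. Thus $p\ge0$. Its zeros are the six axis points and the four points with $|x|=|y|=|z|$ and $xyz>0$. A quadratic vanishing at the axis points agrees on the sphere with a combination of $xy$, $yz$ and $zx$. The other four zeros force this combination to vanish.

For $n\ge3$, put $k=\lceil n/2\rceil$ and choose $0<r_1<\dots<r_k<1$. Consider the $2k+1$ exponents
$$
2n-1\quad\text{and}\quad 2n,\ 2n-2,\ \dots,\ 2n-4k+2 .
$$
Some nonzero polynomial $R(r)$ with these exponents vanishes to second order at every $r_l$. By Descartes' rule of signs, its coefficients are nonzero and alternate, these zeros are exactly double, and there are no other positive zeros. Scaling to make the leading coefficient positive, we may write
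$$
R(r)=A(r^2)-r^{2n-1}\ge0\qquad(r\ge0)
$$
with $\deg A=n$. Writing $x+\mathrm iy=re^{\mathrm i\varphi}$, set
$$
p=A(x^2+y^2)-\operatorname{Re}(x+\mathrm iy)^{2n-1}=R(r)+r^{2n-1}\big(1-\cos((2n-1)\varphi)\big).
$$
Its zeros on the sphere are $2n-1$ equally spaced points on each of $2k$ horizontal circles, together with the poles when $n$ is even.

On the sphere, a polynomial of degree at most $n$ has the form $\sum_{|l|\le n}r^{|l|}g_l(z)e^{\mathrm il\varphi}$, with $\deg g_l\le n-|l|$. Suppose it vanishes at these zeros. On each circle, separate the frequencies modulo $2n-1$.

For $1\le|l|\le n-2$, the polynomial $g_l$ vanishes at $2k\ge n$ heights, so $g_l=0$. The polynomial $g_0$ vanishes at no fewer than $n+1$ heights, counting the poles when $n$ is even, so $g_0=0$. The remaining frequencies give $r\,g_{\pm n}+g_{\mp(n-1)}(z)=0$ at $2k\ge4$ points of the circle $r^2+z^2=1$. An affine function of $(r,z)$ that vanishes at three points of a circle is zero. Hence all $g_l$ vanish. ∎

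Let $\Omega$ be the weakly compact set of positive measures $\omega$ on the rank-one projectors $\pi$ with $\int\pi\,d\omega=I$. Its finitely supported members are the rank-one POVMs. Call $\omega$ *complete* if its support spans the Hermitian matrices. A measure is incomplete exactly when $\int(\operatorname{Tr}X\pi)^2d\omega=0$ for some Hermitian $X$ of norm one. The incomplete measures therefore form a closed set.

**Lemma 6.5 (An objective with only complete maximizers).** For every $d\ge3$ there is a positive definite quadratic form $Q$ on the traceless Hermitian matrices such that every maximizer of $\int Q(\pi-I/d)\,d\omega$ over $\Omega$ is complete.

*Proof.* Put $n=d-1$ and $\nu(u,w)=(u^n,u^{n-1}w,\dots,w^n)\in\mathbb C^d$. These vectors form the zero set of
$$
P_1(\psi)=\sum_{0\le l,m<n}|\psi_l\psi_{m+1}-\psi_{l+1}\psi_m|^2 .
$$
For unit vectors $(u,w)\in\mathbb C^2$, regard $\langle\nu|X|\nu\rangle$ as a function on the Bloch sphere. This identifies the Hermitian matrices $X$ with the real polynomials of degree at most $n$ on the sphere. Indeed, every such polynomial can be homogenized using $|u|^2+|w|^2$, and both spaces have dimension $(n+1)^2$.

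The polynomial $p$ of Lemma 6.4 is a sum of products of pairs of such polynomials. Hence $p=P_2(\nu)$, where $P_2(\psi)$, like $P_1(\psi)$, is a real quadratic form in $|\psi\rangle\langle\psi|$. We have $P_1\ge0$ everywhere and $P_2\ge0$ wherever $P_1=0$. Their common zeros are finitely many rays whose projectors span the Hermitian matrices.

Choose a combination $G\succ0$ of these projectors, with positive weights, that lies in none of the finitely many proper subspaces spanned by subsets of them. Replace $P_1(\psi)$ and $P_2(\psi)$ by $P_1(G^{1/2}\psi)$ and $P_2(G^{1/2}\psi)$. The properties above persist. Moreover, some $\omega_0\in\Omega$ is now supported on the common zeros, and every member of $\Omega$ supported there is complete.

We claim that, for some $K>0$, the form $P=KP_1+P_2$ has $\int P\,d\omega>0$ for all incomplete $\omega$. Otherwise, take a weak limit of counterexamples as $K\to\infty$. The limit is incomplete and has $\int P_1\,d\omega=0$ and $\int P_2\,d\omega\le0$. It is then supported on the common zeros, a contradiction. Since $\int P\,d\omega_0=0$, every minimizer of $\int P\,d\omega$ is complete.

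Regard $P$ as a quadratic form on matrices, and put $Q(X)=K'\operatorname{Tr}X^2-P(X)$ with $K'$ large enough to make $Q$ positive definite. For $X=\pi-I/d$, the quantity $\operatorname{Tr}X^2$ is constant, $\int d\omega=d$, and $\int X\,d\omega=0$. Therefore $\int Q(\pi-I/d)\,d\omega$ equals a constant minus $\int P\,d\omega$. ∎

**Proposition 6.6 (Every parameter can require a counter).** For every $d\ge3$ there are a finite local family with $\rho=I/d$, $c=0$ and all POVMs available, and a prior $b$, such that $j^*(b)=d^2-1$.

*Proof.* Put $k=d^2-1$. Write the form of Lemma 6.5 as $Q(X)=\sum_{l\le k}(\operatorname{Tr}B_lX)^2$, where the $B_l$ are a basis of the traceless Hermitian matrices. For a POVM, put $\zeta_l(o)=\operatorname{Tr}(E_oB_l)/q_o$. For a rank-one POVM $\omega$, the covariance of $\zeta$ is
$$
(\Sigma_\omega)_{lm}=d\int\operatorname{Tr}(B_l\pi)\operatorname{Tr}(B_m\pi)\,d\omega .
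$$
Use this formula for all $\omega\in\Omega$. By Lemma 6.5, $\Sigma_\omega$ is nonsingular whenever its trace is maximal. Compactness gives
$$
\Lambda':=\max_\omega\big[\operatorname{tr}\Sigma_\omega-\lambda_{\min}(\Sigma_\omega)\big]<\max_\omega\operatorname{tr}\Sigma_\omega .
$$
By Carathéodory's theorem, a finite POVM attains the last maximum. Call its covariance $\Sigma^*$, and let $X^*\sim\mathcal N(0,\Sigma^*)$.

For points $u_1,\dots,u_M\in\mathbb R^k$, define
$$
g(x)=\max_i\big(2\langle u_i,x\rangle-|u_i|^2\big)=|x|^2-\min_i|x-u_i|^2 .
$$
Taking enough terms of a dense sequence ensures that $\mathbb E\,g(X^*)>\Lambda'$. For small $\theta>0$, set
$$
\Theta_i=2\theta\sum_l(u_i)_lB_l,\qquad \ell_i=e^{-\theta|u_i|^2},\qquad b=\ell/\|\ell\|_1 .
$$
Every $J\in\mathcal J_j$ has entries $4\theta^2u_i^{\mathsf T}\Sigma u_l$, where $\Sigma$ is the covariance of $P_{\mathcal F}\zeta$. Refining the POVM into rank-one effects shows that $\Sigma\preceq\Sigma_\omega$ for some $\omega$. If $j=k-1$, then $\Sigma$ is singular, so $\operatorname{tr}\Sigma\le\Lambda'$ by monotonicity of eigenvalues.

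Under any controls, the process (3) started at $\ell$ ends with
$$
S(\ell^{(n)})=\exp\big(\theta g(X)+O(\theta^2)\big),
$$
where $X$ is a sum of $n$ increments with conditional laws $\mathcal N(0,\Sigma_m/n)$. The covariances are uniformly bounded, so $X$ has uniformly bounded exponential moments. Since $g$ grows at most linearly,
$$
\mathbb E\,S(\ell^{(n)})=1+\theta\,\mathbb E\,g(X)+O(\theta^2),
$$
uniformly in $n$ and the controls.

For $j=k-1$, we have $\mathbb E\,g(X)\le\mathbb E|X|^2\le\Lambda'$. For $j=k$, the constant control $\Sigma^*$ gives $\mathbb E\,g(X^*)>\Lambda'$. Hence $v_{k-1}(b)<v_k(b)$ for small $\theta$. ∎

### 6.4 Worst-Case Memory Exponents

**Theorem 6.7 (Largest counter numbers).** Let all POVMs be available. Over local families and priors in each class below, the maximum of $j^*$ is as shown. The last column gives the least width for a maximizing instance, at sufficiently small fixed loss and as $H\to\infty$.

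| Class | Largest $j^*$ | Width |
|---|---|---|
| $M$ hypotheses, any dimension | $M-1$ | $\Theta(H^{(M-1)/2})$ |
| Commuting $\rho,\Theta_i$ in dimension $d\ge2$, any $M$ | $d-1$ | $\Theta(H^{(d-1)/2})$ |
| Dimension $2$, any $M$ | $1$ | $\Theta(H^{1/2})$ |
| Dimension $d\ge3$, any $M$ | $d^2-1$ | $\Theta(H^{(d^2-1)/2})$ |

*Proof.* The upper bound for qubits is Proposition 6.3. The other upper bounds follow from $j^*\le k_\Theta$, since commuting traceless Hermitian matrices span at most $d-1$ dimensions. The family (11) attains the first three bounds, and Proposition 6.6 attains the fourth. Corollary 6.1 gives the widths. ∎

The first row settles the comparison with Proposition 3.1. For local families, the horizon exponent $M-1$ can always be replaced by $(M-1)/2$. No choice of grid, projection rule or controller achieves a smaller exponent for every such family at every fixed accuracy.

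## 7 Working Example: Noisy Trine States

Take the trine ensemble of [1, Section 8], depolarized to visibility $a/\sqrt H$ with $a>0$, and let $c=0$. With Pauli matrices $\mathsf X,\mathsf Y$ and phases $\varphi_i=2\pi(i-1)/3$,
$$
\rho=I/2,\qquad\Theta_i=\frac a2(\cos\varphi_i\,\mathsf X+\sin\varphi_i\,\mathsf Y).
$$
Fix an interior prior.

First allow only the rotated trine POVMs used in [1]. At rotation angle $\chi$,
$$
q_o=\tfrac13,\qquad\sigma_i(o)=a\cos(\varphi_i-\chi-\varphi_o),\qquad (J_E)_{il}=\tfrac{a^2}2\cos(\varphi_i-\varphi_l).
$$
This matrix is independent of $\chi$ and positive definite on $\mathbb T$. By Proposition 6.2, $j^*=2$. Coming sufficiently close to the optimum of this library therefore takes $\Theta(H)$ nodes.

The intermediate plateau can also be identified. Put $w_\vartheta=(\cos(\varphi_i-\vartheta))_i$. The mean-zero unit functions of the outcome are $\sqrt2\cos(\vartheta-\chi-\varphi_o)$. Hence the nonzero members of $\mathcal J_1$ are $\frac{a^2}2w_\vartheta w_\vartheta^{\mathsf T}$.

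Now allow all POVMs. A mean-zero unit function $f$ determines a traceless observable $X=\sum_of(o)E_o$. Since $X^2\preceq\sum_of(o)^2E_o$, its Bloch vector has length at most one. The corresponding matrix has entries $\operatorname{Tr}(\Theta_iX)\operatorname{Tr}(\Theta_lX)$, so it equals $\gamma a^2w_\vartheta w_\vartheta^{\mathsf T}$ with $0\le\gamma\le1$. By convexity only $\gamma=1$ matters in (2), and equatorial projective measurements attain it.

Together with Proposition 6.3, this has two consequences. Projective measurements reach every reward below the limiting optimum of the trine library with $O(\sqrt H)$ nodes. And throughout the range $\sqrt H\ll N\ll H$, the trine library earns, in the limit, exactly what arbitrary single-copy measurements with unlimited classical memory earn from $H/2$ copies of the same states.

## 8 Conclusion

For local families around a full-rank state, the limiting reward of a finite-memory controller is governed by the number of counters of size $\sqrt H$ that it can hold. Between consecutive thresholds, the memory constraint is equivalent to a rank constraint on the Fisher information. The horizon exponent of projected dynamic programming can thus be halved, and in the worst case no further. In fixed dimension, qubits need at most one counter, while every higher dimension can require one per parameter.

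The results are asymptotic in $H$, and the constants are not explicit. We have not determined the reward at the critical widths $N\sim KH^{j/2}$, beyond its limits $v_{j-1}$ as $K\to0$ and $v_j$ as $K\to\infty$. Singular reference states and quantum memory also lie outside the model. For pure states, a quantum memory whose size is independent of $H$ already attains the collective optimum [19].

## References

1. J. Jeong, D. Ji, H. Jang and K. Jeong, Projected dynamic programming for sequential quantum state discrimination, arXiv:2604.15393 (2026).
2. R. D. Smallwood and E. J. Sondik, The optimal control of partially observable Markov processes over a finite horizon, *Oper. Res.* 21 (1973).
3. J. Pineau, G. Gordon and S. Thrun, Anytime point-based approximations for large POMDPs, *J. Artif. Intell. Res.* 27 (2006).
4. B. L. Higgins, A. C. Doherty, S. D. Bartlett, G. J. Pryde and H. M. Wiseman, Multiple-copy state discrimination: Thinking globally, acting locally, arXiv:1012.3525.
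5. S. Brandsen, M. Lian, K. D. Stubbs, N. Rengaswamy and H. D. Pfister, Adaptive procedures for discrimination between arbitrary tensor-product quantum states, arXiv:1912.05087.
6. T. M. Cover, Hypothesis testing with finite statistics, *Ann. Math. Statist.* 40 (1969).
7. T. Berg, O. Ordentlich and O. Shayevitz, Statistical inference with limited memory: A survey, arXiv:2312.15225.
8. M. Braverman, S. Garg and D. P. Woodruff, The coin problem with applications to data streams, *FOCS* (2020).
9. M. Braverman, S. Garg and O. Zamir, Tight space complexity of the coin problem, *FOCS* (2021); ECCC TR21-083.
10. Y. Wang, Tight streaming lower bounds for deterministic approximate counting, arXiv:2406.12149.
11. E. Kutay, A. Eryilmaz and N. Shroff, Finite-memory control of POMDPs: Fundamental limits and efficient design, arXiv:2611.03414.
12. A. W. van der Vaart, *Asymptotic Statistics*, Cambridge University Press (1998).
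13. G. Barles and P. E. Souganidis, Convergence of approximation schemes for fully nonlinear second order equations, *Asymptotic Anal.* 4 (1991).
14. N. V. Krylov, On the rate of convergence of finite-difference approximations for Bellman's equations, *St. Petersburg Math. J.* 9 (1998).
15. R. Jensen, The maximum principle for viscosity solutions of fully nonlinear second order partial differential equations, *Arch. Rational Mech. Anal.* 101 (1988).
16. I. Birindelli, G. Galise and H. Ishii, A family of degenerate elliptic operators: Maximum principle and its consequences, *Ann. Inst. H. Poincaré C* 35 (2018).
17. R. D. Gill and S. Massar, State estimation for large ensembles, *Phys. Rev. A* 61, 042312 (2000).
18. M.-D. Choi, T.-Y. Lam and B. Reznick, Real zeros of positive semidefinite forms I, *Math. Z.* 171 (1980).
19. R. Blume-Kohout, S. Croke and M. Zwolak, Ideal state discrimination with an O(1)-qubit quantum computer, arXiv:1201.6625.
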